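# A Volume Law for the Communication Cost of 3D Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iteration count of first-order methods for total variation (TV) regularization can be removed by multigrid, preconditioning or domain decomposition. Such techniques move $O(n^2)$ numbers per iteration across the mid-plane of an $n\times n\times n$ grid. We prove that isotropic TV denoising, unsmoothed or with a polynomially small Huber parameter, requires $\Omega(n^3/\log^5 n)$ bits to cross this plane. The bound holds for every randomized algorithm, with unlimited local computation and unlimited interaction, and already for computing one voxel to inverse polynomial accuracy. Up to logarithmic factors, nothing is better than sending half of the data. Every solver with surface-order traffic therefore needs $n^{1-o(1)}$ iterations in the worst case. The proof also gives a lower bound of $k^{3/2-o(1)}$ bits for minimizing a sum of two strongly convex quadratics in $k$ variables.

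## 1 Introduction

Total variation regularization [18] preserves edges, and in 3D imaging it leads to very large convex problems. Jensen, Jørgensen, Hansen and Jensen [13] solve the Huber-smoothed problem by Nesterov's method with estimated parameters. Their iteration count grows like $\sqrt Q$, where $Q$ bounds the condition number. For denoising, $Q\le 1+12\alpha/\tau$, with regularization parameter $\alpha$ and smoothing parameter $\tau$. The rate $\sqrt Q$ is optimal for black-box methods. But TV on a grid is not a black box, and for quadratic regularization multigrid removes the dependence on $Q$ altogether.

Many methods try to do the same for TV, including multilevel methods [4,12], domain decomposition [10,16] and reweighted Laplacian solves [5]. None is known to reach high accuracy in a number of iterations that is polylogarithmic in the grid size and in $1/\tau$. The closest negative result that we know is due to Kyng and Zhang [14]. They show that the linear systems in interior point methods for isotropic TV on general graphs are as hard as arbitrary linear systems. That is a reduction concerning one subroutine, and it gives no unconditional bound.

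This paper gives an unconditional bound for the denoising problem itself. We cut the grid into two halves and count the bits that must cross the cut. For quadratic regularization the count is essentially the area of the cut. We show that for TV it is essentially the *volume* of the grid (Theorem 7.1). Multigrid, Krylov and fast Poisson solvers all have traffic proportional to the area, so no combination of them converges at a rate independent of $n$ and $\tau$.

The communication cost of convex minimization was first studied by Tsitsiklis and Luo [20], who proved a lower bound of order $k\log\epsilon^{-1}$ in dimension $k$. Stronger bounds are known for exact solutions [21], for finite fields [19], for smooth real-valued messages [1,15], for one-pass algorithms [7], and for restricted iterations or matrix-vector queries [2,3,9]. We know of no earlier bound of order $k^{1+c}$ for unrestricted two-party protocols at inverse polynomial accuracy. One obstacle is that the solution is easy to verify: for the smoothed problem, its values next to the cut form a certificate that each half can check.

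Our proof uses the corruption method [17]. The decomposition in Lemma 4.1 adapts the density restoration of Göös et al. [11] to real subspaces, and Appendix A uses a Gaussian form of Lindsey's lemma [6]. The use of the unexplored part of a Gaussian matrix follows [3], and the encoding of linear systems by three-term equations is in the spirit of [14]. The main new ingredients are a multiscale way of hiding a real matrix in a product, and a Harnack inequality for rectangles.

Sections 2 and 3 introduce the problem and some upper bounds. Section 4 contains the main inequalities, which Section 5 applies to a linear system. Section 6 embeds linear systems in 3D images, and Section 7 gives the main theorem.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The orthogonal projection onto a subspace $\mathcal W$ is $\Pi_{\mathcal W}$. A Gaussian matrix has independent $N(0,1)$ entries. All implied constants are absolute.

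## 2 The Discrete Total Variation Problem on Two Processors

We use the discretization of [13] with the identity as forward operator. The grid is $\mathbb Z_n^3$, with $n$ even and $N=n^3$ voxels. The forward difference at voxel $j$ is
$$D_jx=(x_{j+e_1}-x_j,\ x_{j+e_2}-x_j,\ x_{j+e_3}-x_j),$$
and the four voxels involved form the *stencil* of $j$. The stacked operator satisfies $\|D\|^2\le12$.

The Huber function is $\Phi_\tau(z)=\|z\|-\tau/2$ for $\|z\|\ge\tau$ and $\Phi_\tau(z)=\|z\|^2/(2\tau)$ otherwise. We allow $\tau=0$. For $b\in[0,1]^N$ the problem is
$$x^\star=\operatorname*{argmin}_{x\in[0,1]^N}\phi(x),\qquad \phi(x)=\tfrac12\|x-b\|^2+\alpha\sum_j\Phi_\tau(D_jx).\tag{2.1}$$
The bound constraints can be dropped, since truncation to $[0,1]$ increases neither term. The map $b\mapsto x^\star$ is nonexpansive, and $\phi(x)-\phi(x^\star)\ge\frac12\|x-x^\star\|^2$.

**Definition 2.1.** Alice knows $b_j$ for $0\le j_3<n/2$, and Bob knows the rest of $b$. A *protocol* is a sequence of messages between them, with shared randomness and no limit on local computation or on the number of messages. Its *cost* is the largest total number of bits sent. It *computes a voxel to accuracy $\epsilon$* if, for every $b$ and every publicly specified $j$ in Alice's half, she outputs $x_j^\star$ within $\epsilon$ with probability at least $2/3$.

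For each value of the shared randomness, a protocol of cost $C$ partitions the inputs into at most $2^C$ *rectangles* $\mathcal A\times\mathcal B$, one for each transcript.

## 3 Some Basic Upper Bounds

Let $\epsilon=n^{-O(1)}$. Three upper bounds set the scale.

- Bob can round his data and send them. This costs $O(n^3\log n)$ bits, for every $\tau$.
- A gradient of $\phi$ requires an exchange of $O(n^2)$ numbers. The method of [13] therefore exchanges $O(n^2\sqrt Q\log(Qn))$ numbers.
- For the quadratic penalty $\alpha\|Dx\|^2$, Bob can eliminate his unknowns. The result is a quadratic in Alice's boundary voxels whose Hessian does not depend on $b$. He sends its linear term, which costs $O(n^2\log n)$ bits for polynomially bounded $\alpha$.

We will show that the first bound is nearly optimal for TV with small $\tau$.

## 4 Inequalities for Rectangles

Let $s$ be a sufficiently large integer, let $s^2\log^3s\le r\le s^3$, and put
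$$m=\lceil100\log_2s\rceil,\qquad \gamma=s^{-70},\qquad\delta=s^{-20},\qquad\eta=s^{-95}.$$
A quantity is *moderate* if it is at most $\exp(O(s^2\log s))$, and *negligible* if it is at most $\exp(-\Omega(s^2\log^2s))$. A moderate quantity times a negligible one is negligible.

Alice holds $A=(A_1,\dots,A_{2m})$ and Bob holds $B=(B_1,\dots,B_{2m})$, where each block is an $s\times r$ matrix. With weights $\theta_i=\theta_{m+i}=2^{1-i}$ for $1\le i\le m$, define
$$M=M'+M'',\qquad M'=\sum_{i\le m}\theta_iA_iB_i^T,\qquad M''=\sum_{i>m}\theta_iA_iB_i^T.\tag{4.1}$$
Probabilities refer to independent Gaussian blocks.

An input is *regular* if the singular values of all its blocks lie in $[1,2\sqrt r]$. The singular values of a Gaussian block lie within $\sqrt s+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ [8, Theorem II.13]. Irregular inputs thus have negligible probability.

Fix an $s^{-102}$-net of the unit sphere in $\mathbb R^s$ with $s^{O(s)}$ points. Let $\mathcal S$ be the family of subspaces spanned by net points, including $\{0\}$. Then $|\mathcal S|$ is moderate. For a Borel set $\mathcal A$ of inputs and $\mathcal W\in\mathcal S$, put
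$$f_{i,\mathcal W}(A)=\mathbb P(A\in\mathcal A\mid A_{-i},\ \Pi_{\mathcal W}A_i).$$
Here $A_{-i}$ denotes all blocks except the $i$th, and the conditional probability is defined everywhere by integration.

The first lemma isolates the row directions about which $\mathcal A$ carries much information.

**Lemma 4.1.** *Let $C\le sr/(8m)$ and $\mathbb P(\mathcal A)\ge2^{-C}e^{-r}$. After removal of a negligible fraction, $\mathcal A$ is a disjoint union of sets $\mathcal A_{\mathcal U}$, with $\mathcal U\in\mathcal S$ and $\dim\mathcal U<s/2$, such that*
$$\mathbb P(A\in\mathcal A_{\mathcal U}\mid A_{-i},\Pi_{\mathcal W}A_i)\le e^{r(\dim\mathcal W-\dim\mathcal U+1)}f_{i,\mathcal U}(A)\tag{4.2}$$
*for all $i$ and all $\mathcal W\in\mathcal S$ containing $\mathcal U$.*

*Proof.* Put $\beta=r/(2m)$. For $\mathcal W\subseteq\mathcal W'$,
$$\mathbb P\bigl(A\in\mathcal A,\ f_{i,\mathcal W'}<e^{-\beta}f_{i,\mathcal W}\bigr)=\mathbb E\bigl[f_{i,\mathcal W'}\mathbf 1\{f_{i,\mathcal W'}<e^{-\beta}f_{i,\mathcal W}\}\bigr]\le e^{-\beta}\,\mathbb P(\mathcal A).$$
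The same bound holds for the event $\{A\in\mathcal A,\ f_{i,\{0\}}<e^{-\beta}\mathbb P(\mathcal A)\}$. Remove all these events. Their number is moderate and $e^{-\beta}$ is negligible.

Assign each remaining $A$ to the first $\mathcal U\in\mathcal S$, in a fixed order, that maximizes
$$\sum_{i=1}^{2m}\log f_{i,\mathcal U}(A)-r\dim\mathcal U.$$
Comparison with $\{0\}$ gives $r\dim\mathcal U\le2m(C+r+\beta)$, so $\dim\mathcal U<s/2$.

Comparison with $\mathcal W\supseteq\mathcal U$ gives $\sum_i\log(f_{i,\mathcal W}/f_{i,\mathcal U})\le r(\dim\mathcal W-\dim\mathcal U)$. Each term is at least $-\beta$. Hence on $\mathcal A_{\mathcal U}$ the function $f_{i,\mathcal W}$ is bounded by the right-hand side of (4.2). Both functions are constant on each fibre of $(A_{-i},\Pi_{\mathcal W}A_i)$. The left-hand side of (4.2) is at most $f_{i,\mathcal W}$, and it vanishes on fibres that miss $\mathcal A_{\mathcal U}$. $\square$

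Now let $\mathcal A$ and $\mathcal B$ be sets of regular inputs that satisfy the hypothesis of Lemma 4.1, and fix pieces $\mathcal A_{\mathcal U}$ and $\mathcal B_{\mathcal V}$. Write $\pi=\mathbb P(\mathcal A)\mathbb P(\mathcal B)$ and, for an $s\times s$ matrix $Z$,
$$Z^\perp=\Pi_{\mathcal U^\perp}Z\,\Pi_{\mathcal V^\perp}.$$

Condition on $\omega=((A_i)_{i>m},(B_i)_{i\le m})$. Then $M'$ and the event $A\in\mathcal A_{\mathcal U}$ depend only on Alice's remaining blocks. Likewise $M''$ and the event $B\in\mathcal B_{\mathcal V}$ depend only on Bob's. Define the sub-probability measures
$$\mu'_\omega=\mathbb P(M'\in\cdot\,,\ A\in\mathcal A_{\mathcal U}\mid\omega),\qquad\mu''_\omega=\mathbb P(M''\in\cdot\,,\ B\in\mathcal B_{\mathcal V}\mid\omega),$$
with masses $|\mu'_\omega|$ and $|\mu''_\omega|$. The law of $M$ on $\mathcal A_{\mathcal U}\times\mathcal B_{\mathcal V}$ is $\mathbb E_\omega[\mu'_\omega*\mu''_\omega]$. Both factors have very small Fourier transforms at high frequencies outside $\mathcal U$ and $\mathcal V$.

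**Lemma 4.2.** *If $\|Z\|_F\le s^{100}$ and $\|Z^\perp\|_F\ge s^{52}$, then*
$$\mathbb E_\omega\bigl[|\widehat{\mu'_\omega}(Z)|\,|\mu''_\omega|\bigr]\le e^{-r}\pi,\qquad\mathbb E_\omega\bigl[|\widehat{\mu''_\omega}(Z)|\,|\mu'_\omega|\bigr]\le e^{-r}\pi.$$

*Proof.* See Appendix A. $\square$

A smooth nonnegative function may still vanish on the singular matrices, as $\det^2$ does. A convolution of two such functions cannot vanish next to a point where it is large, and this is why (4.1) has two parts.

Let $\varphi$ be the density of $\eta G$, with $G$ an $s\times s$ Gaussian matrix, and let $\varphi_2=\varphi*\varphi$. Both densities are at most $\eta^{-s^2}$, which is moderate.

**Lemma 4.3 (Harnack inequality).** *Let $F(X)=\mathbb E[\mathbf 1_{\mathcal A_{\mathcal U}\times\mathcal B_{\mathcal V}}\,\varphi_2(X-M)]$. If $\Delta=\Delta^\perp$ and $\|\Delta\|_F\le s^{-65}$, then for all $X$*
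$$F(X+\Delta)\ge\tfrac14F(X)-e^{-r/2}\pi.$$

*Proof.* See Appendix B. $\square$

**Lemma 4.4.** *Let $G$ be an $s\times s$ Gaussian matrix. Then $\mathbb P(\sigma_{\min}(G)\le t)\le s^{3/2}t$ for all $t>0$. If $\dim\mathcal U+\dim\mathcal V<s$, then*
$$\mathbb P(\sigma_{\min}(G)\le\delta\mid G-G^\perp)\ge\delta/2.$$

*Proof.* If $\sigma_{\min}(G)\le t$, some column lies within $t\sqrt s$ of the span of the others. Each such event has probability at most $t\sqrt s$.

For the second claim, $\Pi_{\mathcal U}G$ is determined by $G-G^\perp$. Choose a unit vector $x\perp\mathcal V$ with $\Pi_{\mathcal U}Gx=0$. Conditionally, $Gx$ is standard Gaussian in $\mathcal U^\perp$ and independent of $G(I-xx^T)$. Let $\nu$ be a unit left null vector of the latter matrix. Then $\sigma_{\min}(G)\le\|G^T\nu\|=|\nu^TGx|$, and $\nu^TGx$ is a centered Gaussian of variance at most one. $\square$

## 5 A Lower Bound for a Hidden Linear System

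Call a pair of regular inputs

- *stable* if $\sigma_{\min}(M)\ge\gamma s^{-2}$;
- *obstructed* if some unit vector $\nu$ has $|\nu_1|\ge s^{-3}$ and $\|M^T\nu\|\le2\gamma\delta$.

The system $Mz=e_1$ has a solution of controlled size in the first case. In the second case it has no approximate solution of comparable size.

**Theorem 5.1.** *A protocol that accepts each stable pair and rejects each obstructed pair, with error probability at most $s^{-2}$, has cost greater than $sr/(8m)$.*

*Proof.* Suppose that the cost is $C\le sr/(8m)$. Define
$$p(X)=\mathbb E[\mathbf 1_{\rm regular}\,\varphi_2(X-M)],\qquad q(X)=\mathbb E[\mathbf 1_{\rm regular}\mathbf 1_{\rm accept}\,\varphi_2(X-M)].$$
Let $G$ be Gaussian and let $\chi(G)=\mathbf 1\{\sigma_{\min}(G)\le\delta\}$. We bound $\mathbb E[q(\gamma G)\chi(G)]$ from above and from below.

*Size of $p$.* Given a regular $A$, the columns of $M$ plus noise of density $\varphi_2$ are independent centered Gaussians. Their covariance $\sum_i\theta_i^2A_iA_i^T+2\eta^2I$ lies between $I$ and $12rI$. Put $p_0=\mathbb E[\mathbf 1_{A\ \rm regular}\,\varphi_2(M)]$. Then $1/p_0$ is moderate and $p\le p_0$ everywhere. Irregular $B$ contribute negligibly, so $p(X)\ge(e^{-1/2}-o(1))p_0$ for $\|X\|_F\le1$.

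*Use of correctness.* Inputs with $\|X-M\|_F>\gamma\delta=s^5\eta$ contribute negligibly to $p(X)$ and $q(X)$.

With probability $1-o(1)$ we have $\sigma_{\min}(G)\ge2s^{-2}$ and $\|\gamma G\|_F\le1$. In that case all regular inputs with $\|\gamma G-M\|_F\le\gamma\delta$ are stable. Therefore
$$\mathbb E\,q(\gamma G)\ge p_0/2.\tag{5.1}$$

Next let $\nu$ be the last left singular vector of $G$. Up to sign it is uniformly distributed and independent of the singular values, and $\mathbb P(|\nu_1|<s^{-3})\le s^{-5/2}$. If $\chi(G)=1$ and $|\nu_1|\ge s^{-3}$, all regular inputs with $\|\gamma G-M\|_F\le\gamma\delta$ are obstructed. By Lemma 4.4,
$$\mathbb E[q(\gamma G)\chi(G)]\le s^{3/2}\delta\,(s^{-2}+s^{-5/2})\,p_0+\text{negligible}=o(\delta p_0).\tag{5.2}$$

*Use of rectangles.* Fix the shared randomness and intersect the accepting rectangles with the regular inputs. Discard those of probability less than $2^{-C}e^{-r}$, and split both sides of the others by Lemma 4.1. Everything discarded has negligible probability, so it contributes negligibly to $q$.

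Consider one piece $\mathcal A_{\mathcal U}\times\mathcal B_{\mathcal V}$ and its function $F$. Obtain $G_1$ from $G$ by resampling $G^\perp$ independently. Except with probability $e^{-s^9}$ we have $\gamma\|G_1-G\|_F\le s^{-65}$, and always $F\le\eta^{-s^2}\pi$. Lemmas 4.3 and 4.4 give
$$\mathbb E[F(\gamma G_1)\chi(G_1)]\ge\tfrac14\mathbb E[F(\gamma G)\chi(G_1)]-2e^{-r/2}\pi\ge\tfrac\delta8\,\mathbb EF(\gamma G)-2e^{-r/2}\pi.$$
The matrix $G_1$ has the same law as $G$. The rectangles are disjoint, so the error terms of all pieces sum to at most $2|\mathcal S|^2e^{-r/2}$, which is negligible.

Summing over the pieces, averaging over the shared randomness and using (5.1), we obtain
$$\mathbb E[q(\gamma G)\chi(G)]\ge\delta p_0/16-\text{negligible}.$$
This contradicts (5.2). $\square$

## 6 The 3D Test Problem

Divide the grid into cubic *cells* of constant side, aligned with the mid-plane. A *local system* has at most two unknowns and three equations in each cell. Each equation has the form
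$$a_1\xi_1+a_2\xi_2+a_3\xi_3=0,\qquad |a_\kappa|\le1/6,\tag{6.1}$$
and involves unknowns from its own cell and from face-adjacent cells. The pattern of the system is public. The coefficients are known to the owner of the cell. One unknown $\xi_*$ in Alice's half is distinguished.

**Lemma 6.1.** *The cell side can be chosen so that the following holds. Let $R\ge1$, $Y=24R\sqrt N$, $\lambda\ge Y$, $\alpha=1/20$ and $0\le\tau\le1/(40\lambda)$. From a local system, Alice and Bob can form data $b\in[0,1]^N$ without communication. For two public voxels $j_*,j_0$ in Alice's half, the number $d=20\lambda Y(x^\star_{j_*}-x^\star_{j_0})$ then satisfies:*

1. *If the system has a solution with $\xi_*=1$ and $\|\xi\|_\infty\le R$, then $d\ge2$.*
2. *If $d\ge1$, then some $\xi$ with $\xi_*=1$ and $\|\xi\|_\infty\le2Y$ satisfies every equation within $O(YN/\sqrt\lambda)$.*

*Proof.* Substitute $x=\frac12+\tilde x/(20\lambda)$ in every voxel, and similarly for $b$. This turns (2.1) into the same problem with weight $\lambda$ and Huber parameter $\tilde\tau\le1/2$. We work in these variables.

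*Wires and gates.* A *wire* is the union of the stencils of a nearest-neighbour connected set of *core* voxels. A *gate* is a voxel at which three wires end. With the gate at the origin, their last cores are, for $t=1,\dots,8$,
$$(t,0,0)\ \text{(east)},\qquad(-t,1,0)\ \text{(west)},\qquad(0,-t,0)\ \text{(south)}.$$
The three wires are disjoint. They contain $e_1$, $e_2$ and $0$, respectively. We add the voxel $e_3$ to the south wire. Away from gates, distinct wires are kept at distance at least four. All remaining voxels are *walls*.

Near a gate, only the layers $j_3=0$ and $j_3=1$ contain wire voxels, and those in layer 1 lie above a core or above the gate. Consequently every stencil, other than that of a gate, either lies in one wire or contains a wall.

We use one wire for each unknown and one *ground* wire through all cells. Each equation (6.1) gets a ring of four gates and four *ring wires*, numbered modulo four, in the interior of its cell. Gate $\kappa$ has ring wire $\kappa-1$ to the west and ring wire $\kappa$ to the east. To the south it has the wire of $\xi_\kappa$, or ground if $\kappa=4$. Missing terms in (6.1) are attached to ground with coefficient zero.

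Each cell has a bounded number of gate ends and face crossings. Give each of them its own vertical line, and give each wire its own horizontal layer in which to join its lines. This routes the wires in a cell of constant side.

*The data.* For each equation put $\rho_0=\rho_4=1$ and $\rho_\kappa=1+a_1+\dots+a_\kappa\in[\frac12,\frac32]$ for $\kappa\le3$. Define an image $u$ as follows:

- $u=1/\rho_\kappa$ on ring wire $\kappa$;
- $u=0$ on all other wires;
- $u=2\lambda$ or $u=3\lambda$ on walls, according to the parity of $j_1+j_2+j_3$.

A stencil containing a wall has $\|D_ju\|\ge\lambda$. At gate $\kappa$,
$$D_ju=(1/\rho_\kappa,\ 1/\rho_{\kappa-1},\ 0),\qquad0.9\le\|D_ju\|\le3.$$

Let $v_j=D_ju/\|D_ju\|$, with $v_j=0$ if $D_ju=0$. Choose cores $j_*$ and $j_0$, in Alice's half, of the wire of $\xi_*$ and of ground. Put
$$y=Y(e_{j_*}-e_{j_0}),\qquad\tilde b=u+\lambda D^Tv+y.$$
The data in a cell depend only on that cell's coefficients. Also $-6\lambda\le\tilde b_j\le9\lambda$, so $b\in[0,1]^N$.

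The objective at $u+w$, minus its value at $u$, equals $\Psi(w)-y^Tw$, where
$$\Psi(w)=\tfrac12\|w\|^2+\lambda\sum_jE_j(D_jw),\qquad E_j(z)=\Phi_{\tilde\tau}(D_ju+z)-\Phi_{\tilde\tau}(D_ju)-v_j^Tz\ge0.$$
Let $w$ be the minimizer. Then $d=y^Tw$ and $\Psi(w)\le d$.

*The ring equation.* Suppose that an image is constant on wires, with value $g_\kappa$ on ring wire $\kappa$ and value $h_\kappa$ on the south wire of gate $\kappa$. Its gradient at that gate is parallel to $D_ju$ exactly when
$$\rho_\kappa(g_\kappa-h_\kappa)=\rho_{\kappa-1}(g_{\kappa-1}-h_\kappa).\tag{6.2}$$
Summing (6.2) around the ring gives $\sum_{\kappa\le3}a_\kappa(h_\kappa-h_4)=0$.

*Proof of 1.* Give each unknown's wire its value, and give ground and walls the value zero. Put $g_0=0$ and $\rho_\kappa g_\kappa=\sum_{\iota\le\kappa}a_\iota\xi_\iota$ for $\kappa\le3$. Then (6.2) holds and all values are at most $R$ in modulus.

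Divide this image by $8R\sqrt N$ to get $w^0$, so that $\|w^0\|\le1/8$, $\|D_jw^0\|\le1/4$ and $y^Tw^0=3$. The terms $E_j(D_jw^0)$ vanish in wires and at gates. On the other stencils,
$$E_j(D_jw^0)\le\frac{\|D_jw^0\|^2}{2\|D_ju\|}\le\frac{\|D_jw^0\|^2}{2\lambda}.$$
Hence $\Psi(w^0)\le\frac{13}2\|w^0\|^2<1$. It follows that $\Psi(w)-d\le-2$, and so $d\ge2$.

*Proof of 2.* Put $\hat w=w/d$. Convexity gives $\Psi(\hat w)\le1$. Hence $\|\hat w\|\le\sqrt2$, $\|D_j\hat w\|\le3$ and $E_j(D_j\hat w)\le1/\lambda$.

For $\|z\|\le3$, a core has $E_j(z)\ge\|z\|^2/6$, and a gate has
$$E_j(z)\ge\|D_ju+z\|-v_j^T(D_ju+z)\ge\operatorname{dist}(z,\mathbb Rv_j)^2/12.$$
Thus $\hat w$ varies by $O(N/\sqrt\lambda)$ on each wire, and (6.2) holds up to an error of that order.

For each unknown choose a core $j$ of its wire, with $j=j_*$ for $\xi_*$, and give the unknown the value $Y(\hat w_j-\hat w_{j_0})$. Then $\xi_*=y^T\hat w=1$ and $\|\xi\|_\infty\le2Y$. Summing (6.2) around each ring completes the proof. $\square$

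## 7 The Cost of Total Variation Denoising

**Theorem 7.1.** *There are constants $c,K>0$ with the following property. Let $n$ be even and sufficiently large, let $\alpha=1/20$, and let $0\le\tau\le n^{-K}$. Every protocol that computes a voxel of the solution of (2.1) to accuracy $n^{-K}$ has cost at least*
$$c\,n^3/\log^5n.$$
*This remains true for data with $O(\log n)$ bits per voxel. In particular it applies to the computation of a $\frac12n^{-2K}$-suboptimal solution.*

*Proof.* Choose $s\asymp n/\log^2n$ and $r\asymp n^2/\log n$. The constants can be chosen so that $s^2\log^3s\le r\le s^3$ and so that one layer of cells holds $k=2mr$ cells.

Write $M=\bar A\bar B^T$, where $\bar A=[\theta_iA_i]_i$ and $\bar B=[B_i]_i$ are $s\times k$ matrices. For regular inputs their entries are at most $2\sqrt r$ in modulus, and their norms are at most $s^2$.

Number $k$ cells of a layer by $\kappa$, so that consecutive cells are adjacent. Use $s$ layers on each side of the mid-plane, numbered by their distance $\ell$ from it. Bob's cell $(\kappa,\ell)$ holds two unknowns $z_{\kappa\ell},t_{\kappa\ell}$ and the equations
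$$z_{\kappa\ell}=z_{\kappa-1,\ell}\quad(\kappa\ge2),\qquad t_{\kappa\ell}=t_{\kappa,\ell+1}+\bar B_{\ell\kappa}z_{\kappa\ell},$$
where $t_{\kappa,s+1}=0$. Alice's cell $(\kappa,\ell)$ holds $\zeta_{\kappa\ell},\sigma_{\kappa\ell}$ and the equations
$$\zeta_{\kappa\ell}=\zeta_{\kappa,\ell-1},\qquad\sigma_{\kappa\ell}=\sigma_{\kappa-1,\ell}+\bar A_{\ell\kappa}\zeta_{\kappa\ell},$$
where $\zeta_{\kappa0}$ means $t_{\kappa1}$ and $\sigma_{0\ell}=0$. These equations say that $\sigma_{k\ell}=(Mz)_\ell$ for $z=(z_{1\ell})_\ell$. Add the equations $\sigma_{k\ell}=0$ for $\ell\ge2$, and distinguish $\xi_*=\sigma_{k1}$.

After division by $12\sqrt r$ this is a local system. Apply Lemma 6.1 with $R=s^6/\gamma$ and with $\lambda$ a large fixed power of $n$.

For a stable pair, $z=M^{-1}e_1$ has norm at most $s^2/\gamma$. It gives a solution with $\|\xi\|_\infty\le R$, so $d\ge2$.

For an obstructed pair, suppose that $d\ge1$. Errors in the copies and running sums accumulate by a polynomial factor only. If $\lambda$ is large enough, part 2 of the lemma therefore gives a vector $z$ with $\|z\|\le2Y\sqrt s$ and $\|Mz-e_1\|\le s^{-4}$. Since $N\le s^4$, we have $\gamma Y\le24s^8$. Hence
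$$s^{-3}\le|\nu_1|\le\|M^T\nu\|\,\|z\|+s^{-4}\le96s^{-11}+s^{-4},$$
which is false. So $d<1$.

For large $K$, two voxel values of accuracy $n^{-K}$ separate these cases. This is still so after rounding $b$ to $O(\log n)$ bits, because $b\mapsto x^\star$ is nonexpansive. Alice obtains both values, with total error probability at most $s^{-2}$, by taking medians of $O(\log s)$ runs. She then announces the decision.

By Theorem 5.1, one run costs $\Omega(sr/(m\log s))=\Omega(n^3/\log^5n)$ bits. $\square$

### 7.1 Iterative solvers

**Corollary 7.2.** *Suppose that the set-up and each iteration of a solver can be carried out with at most $Wn^2$ bits crossing the cut. In the setting of Theorem 7.1, the solver needs $\Omega(n/(W\log^5n))-1$ iterations on some input.*

*Proof.* Alice and Bob simulate the solver. $\square$

With words of polylogarithmic length, $W$ is polylogarithmic for each of the following operations:

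- voxelwise maps, bounded stencils, inner products and function evaluations;
- lexicographic or multicolour Gauss–Seidel sweeps;
- V- and W-cycles with geometric coarsening, bounded stencils and arbitrary data-dependent coefficients;
- solves with $I+cD^TD$, by the elimination in Section 3.

The corollary thus covers first-order, primal-dual, ADMM, Newton–Krylov and nonlinear multigrid methods built from these operations, with inner iterations counted. For $\tau=n^{-K}$ they need $Q^{\Omega(1)}$ iterations. The polynomial dependence on $Q$ in [13] cannot be replaced by a logarithmic one in this class.

### 7.2 Two strongly convex quadratics

**Corollary 7.3.** *Let Alice and Bob hold strongly convex quadratics on $\mathbb R^k$ with polynomially bounded coefficients and condition numbers. Approximating the minimum of their sum to a suitable accuracy $k^{-O(1)}$ requires $\Omega(k^{3/2}/\log^5k)$ bits.*

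*Proof.* Take $r=\lceil s^2\log^3s\rceil$ and $\mu=\gamma^2s^{-24}$. In the $2mr+s\asymp s^2\log^4s$ variables $(\zeta,z)$, let the two functions be
$$\|\bar A\zeta-e_1\|^2+\mu\|(\zeta,z)\|^2,\qquad\|\zeta-\bar B^Tz\|^2+\mu\|(\zeta,z)\|^2.$$
Let $V$ be the minimum of their sum. For a stable pair, the choice $z=M^{-1}e_1$, $\zeta=\bar B^Tz$ gives $V\le4s^{-16}$. For an obstructed pair,
$$s^{-3}\le|\nu_1|\le\sqrt V\,(2\gamma\delta\mu^{-1/2}+1+s^2),$$
so $V\ge s^{-10}/4$. Apply Theorem 5.1 after $O(\log s)$ repetitions. $\square$

## 8 Conclusion

At inverse polynomial accuracy, the communication cost of 3D isotropic TV denoising is $n^3$ up to logarithmic factors, whereas for quadratic regularization it is at most of order $n^2\log n$. This rules out worst-case multigrid efficiency for TV, even when the forward operator is the identity.

The result is asymptotic and concerns specially constructed data. The exponent $K$ obtained here is in the hundreds, and we have not optimized it. The theorem says nothing about low accuracy or typical images.

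The proof needs $r$ to exceed $s^2$. This matches the ratio of interface size to depth in three dimensions, but not in two. The volume law in 2D, and the exponent 2 in Corollary 7.3, are not settled here.

## Appendix A: The Fourier Estimate

We prove the first inequality of Lemma 4.2. The second is symmetric.

*A Gaussian form of Lindsey's lemma.* Let $X,X'$ be independent standard Gaussian vectors, let $\Lambda$ be a positive diagonal matrix, and let $\Gamma,\Gamma'$ take values in a Hilbert space. Then
$$\bigl|\mathbb E\,\langle\Gamma(X),\Gamma'(X')\rangle e^{\mathrm iX^T\Lambda X'}\bigr|\le(\det\Lambda)^{-1/2}\bigl(\mathbb E\|\Gamma\|^2\ \mathbb E\|\Gamma'\|^2\bigr)^{1/2}.\tag{A.1}$$
Indeed, in dimension $k$ the kernel $e^{\mathrm ix^T\Lambda x'}$ has norm $(2\pi)^{k/2}(\det\Lambda)^{-1/2}$ on $L^2(dx)$ by Plancherel's theorem, and the Gaussian density is at most $(2\pi)^{-k/2}$. Here $2\pi$ is the usual constant.

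*Choice of a block.* Let $Z^\perp=\sum_\ell\sigma_\ell u_\ell v_\ell^T$ be a singular value decomposition, with decreasing singular values. Let $\ell_0$ maximize $\ell^{51}\sigma_\ell$. Then
$$s^{1/2}\le s^{-51}\sigma_1\le\sigma_{\ell_0}\le s^{100}.$$
So there is an $i\le m$ with $2^{50}\le\theta_i\sigma_{\ell_0}<2^{51}$.

Put $t_\ell=\theta_i\sigma_\ell$. Then $t_\ell\le(2\ell_0/\ell)^{51}$ for every $\ell$, and therefore
$$T:=\sum_\ell\min(1,t_\ell)\le2\ell_0+2\ell_0/50\le3\ell_0.\tag{A.2}$$
Let $J\ge\ell_0$ be the number of indices with $t_\ell\ge1$.

For $\ell\le J$ choose net points within $s^{-102}$ of $u_\ell$ and $v_\ell$. Let $\tilde u_\ell$ and $\tilde v_\ell$ be their projections onto $\mathcal U^\perp$ and $\mathcal V^\perp$. Put
$$H=\sum_{\ell\le J}t_\ell\tilde u_\ell\tilde v_\ell^T,\qquad H_0=\theta_iZ^\perp-H.$$
The matrix $H$ is within $1/2$ of $\sum_{\ell\le J}t_\ell u_\ell v_\ell^T$ in nuclear norm. It thus has rank $J$, its nonzero singular values are at least $t_\ell/2$, and
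$$\|H_0\|_*\le T-J+\tfrac12.$$
The spaces $\mathcal U'=\mathcal U\oplus\operatorname{span}(\tilde u_\ell)$ and $\mathcal V'=\mathcal V\oplus\operatorname{span}(\tilde v_\ell)$ belong to $\mathcal S$, and each has $J$ additional dimensions.

*Conditioning.* For a suitable function $\psi(\omega)$ of modulus one, the quantity to be bounded equals
$$\mathbb E\bigl[\mathbf 1_{\mathcal A_{\mathcal U}}(A)\,\mathbf 1_{\mathcal B_{\mathcal V}}(B)\,\psi(\omega)\,e^{\mathrm i\langle Z,M'\rangle}\bigr].$$
Condition on $\mathcal F=(A_{-i},B_{-i},\Pi_{\mathcal U}A_i,\Pi_{\mathcal V}B_i)$. Then $\psi$ is a function of $B_i$. The phase $\langle Z,M'\rangle$ equals
$$\operatorname{tr}(A_i^THB_i)+\operatorname{tr}(A_i^TH_0B_i)$$
plus a function of $A_i$ and a function of $B_i$.

By the singular value decomposition of $H_0$, we can write $\operatorname{tr}(A_i^TH_0B_i)=x(A_i)^Tx'(B_i)$, where $\|x\|^2,\|x'\|^2\le4r\|H_0\|_*$ on regular inputs. The expansion
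$$e^{\mathrm ix^Tx'}=\sum_{k\ge0}\frac{\mathrm i^k}{k!}\langle x^{\otimes k},x'^{\otimes k}\rangle$$
is an inner product of vectors with norms $e^{\|x\|^2/2}$ and $e^{\|x'\|^2/2}$. The integrand therefore has the form $\langle\Gamma(A_i),\Gamma'(B_i)\rangle e^{\mathrm i\operatorname{tr}(A_i^THB_i)}$, with
$$\|\Gamma\|\le e^{2r\|H_0\|_*}\mathbf 1_{\mathcal A_{\mathcal U}},\qquad\|\Gamma'\|\le e^{2r\|H_0\|_*}\mathbf 1_{\mathcal B_{\mathcal V}}.$$

*The estimate.* Given $\mathcal F$, the remaining phase depends only on the $Jr$ Gaussian coordinates of $A_i$ in $\mathcal U'\ominus\mathcal U$ and on those of $B_i$ in $\mathcal V'\ominus\mathcal V$. Average $\Gamma$ and $\Gamma'$ over all other coordinates. By (4.2), the averages have norms at most
$$e^{2r\|H_0\|_*+r(J+1)}f_{i,\mathcal U}(A)\quad\text{and}\quad e^{2r\|H_0\|_*+r(J+1)}f^{\mathcal B}_{i,\mathcal V}(B),$$
where $f^{\mathcal B}$ is defined from $\mathcal B$ as $f$ is from $\mathcal A$. The product $f_{i,\mathcal U}f^{\mathcal B}_{i,\mathcal V}$ is $\mathcal F$-measurable and has expectation $\pi$.

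Apply (A.1), with each singular value of $H$ repeated $r$ times, and average over $\mathcal F$. The result is at most
$$\pi\,e^{4r\|H_0\|_*+2r(J+1)}\prod_{\ell\le J}(t_\ell/2)^{-r/2}\le\pi\exp\bigl(r\,[\,4T+4-25\ell_0\log2\,]\bigr).$$
By (A.2), the bracket is at most $(16-25\log2)\ell_0<-1$. $\square$

## Appendix B: The Harnack Inequality

### B.1 Polynomials

Let $p_1,p_2$ be polynomials of degree at most $r$, and let $h=1/(256r^4)$. Then
$$\int_0^1|p_1(t+h)p_2(t)|\,dt\ge\tfrac14\int_0^1|p_1(t)p_2(t)|\,dt.\tag{B.1}$$

To see this, put $g=p_1p_2$, which we may assume is nonzero. Markov's inequality on $[0,1]$ gives $\|g'\|_\infty\le8r^2\|g\|_\infty$, and hence $\|g\|_\infty\le32r^2\|g\|_{L^1}$.

The points of $[0,1]$ within $1/(128r^3)$ of a complex zero of $p_1$ have total length at most $1/(64r^2)$. They carry at most half of $\|g\|_{L^1}$. At all other points, factoring $p_1$ gives
$$|p_1(t+h)/p_1(t)|\ge(1-1/(2r))^r\ge1/2.$$
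This proves (B.1).

### B.2 Proof of Lemma 4.3

Write $\Delta=h\Xi$. Then $\Xi=\Xi^\perp$ and $\|\Xi\|_F\le s^{-52}$. Put $g'_\omega=\mu'_\omega*\varphi$ and $g''_\omega=\mu''_\omega*\varphi$. These functions are nonnegative and bounded by $\eta^{-s^2}|\mu'_\omega|$ and $\eta^{-s^2}|\mu''_\omega|$, respectively. For real $a$,
$$F(X+a\Xi)=\mathbb E_\omega\int\!\!\int_0^1g'_\omega(V+(t+a)\Xi)\,g''_\omega(X-V-t\Xi)\,dt\,dV.\tag{B.2}$$

*Approximation on lines.* Represent $g'_\omega$ by Fourier inversion, with $\hat\varphi(Z)=e^{-\eta^2\|Z\|_F^2/2}$. Discard the frequencies with $\|Z^\perp\|_F\ge s^{52}$.

The remaining frequencies satisfy $|\langle Z,\Xi\rangle|\le1$. For $|t|\le2$, the Taylor polynomial of degree $r$ approximates $e^{\mathrm it\langle Z,\Xi\rangle}$ within $e^{-r}$. Taking real parts, for every $V$ the function $t\mapsto g'_\omega(V+t\Xi)$ is within $\varepsilon'_\omega$ of a polynomial of degree at most $r$ on $[-2,2]$, where
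$$\varepsilon'_\omega=\int\hat\varphi(Z)\Bigl(|\widehat{\mu'_\omega}(Z)|\,\mathbf 1\{\|Z^\perp\|_F\ge s^{52}\}+e^{-r}|\mu'_\omega|\Bigr)\,đZ,$$
and $đZ$ is Lebesgue measure with the normalization of Fourier inversion.

For $\|Z\|_F\le s^{100}$ we use Lemma 4.2. For larger $Z$ we use $\hat\varphi(Z)\le e^{-r}e^{-\eta^2\|Z\|_F^2/4}$. This gives
$$\mathbb E_\omega[\varepsilon'_\omega|\mu''_\omega|]\le3e^{-r}\eta^{-s^2}\pi.\tag{B.3}$$
Trivially, $\varepsilon'_\omega\le2\eta^{-s^2}|\mu'_\omega|$. The same statements hold for $g''_\omega$, with an error $\varepsilon''_\omega$.

*Comparison.* On regular inputs $\|M'\|_F\le s^4$. For $a=0$, the part of (B.2) with $\|V\|_F>s^5$ is therefore at most
$$\eta^{-s^2}\pi\,\mathbb P(\|\eta G\|_F\ge1)\le e^{-r}\pi.$$
For $a=h$ this part is nonnegative and may be dropped.

On the ball $\|V\|_F\le s^5$, which has moderate volume, replace the two factors by their polynomials. Apply (B.1), and then change back. Each replacement changes the integrand by at most
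$$3\eta^{-s^2}\bigl(\varepsilon'_\omega|\mu''_\omega|+\varepsilon''_\omega|\mu'_\omega|\bigr).$$
By (B.3), the total error is $e^{-r}\pi$ times a moderate factor. Since $r\ge s^2\log^3s$, it is at most $e^{-r/2}\pi$. Thus $F(X+h\Xi)\ge\frac14F(X)-e^{-r/2}\pi$. $\square$
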